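\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{\large Zero Crossings are Enough:\\
Exact Phase Retrieval from Logarithmically Many One-Bit Diffraction Patterns}}
\author{Claude}
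\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-bit diffraction pattern records, at each point of the detector, which of two masked exposures is brighter. It is unchanged by any increasing distortion of the intensities, even one that is unknown and varies from pixel to pixel. Known guarantees for such data are approximate, and need more masks as the accuracy improves. We show that a fixed set of masks gives \emph{exact} recovery: the least number of one-bit patterns that determine every signal in $\CC^n$, up to a scalar, is $\Theta(\log n)$. With $O(\log^2 n)$ random masks and an $R$-fold oversampled detector, a greedy algorithm recovers every signal with error $O(1/R)$ in nearly linear time. This is within a factor $O(\log^2 n)$ of the best accuracy possible with the same number of comparisons. For signals whose energy is not concentrated on a short interval, $O(\log n)$ plain Gaussian masks give the same error and tolerate bounded noise.
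\end{abstract}

\section{Introduction}

Phase retrieval asks for a vector $x\in\CC^n$ given the intensities of linear measurements of it. A detector reports these intensities through a response curve, which may be nonlinear and poorly calibrated. Mroueh and Rosasco \cite{MR13} proposed to measure in pairs and to keep one bit per pair, saying which intensity is larger. An increasing response does not alter this bit. They proved that a spectral method estimates $x$ from such bits when the sensing vectors are independent Gaussians. Their experiments, and the subsequent analysis in \cite{Mro14}, apply the idea to diffraction patterns taken through random masks.

The spectral estimate is only approximate. To refine it, \cite{MR13} uses alternating minimization, which needs the true intensities and so gives up the invariance to distortion. This leaves two questions about diffraction data.
\begin{enumerate}
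\item \textit{Exactness: Can a fixed, small set of masks determine every signal when nothing is known about the detector except that each pixel responds increasingly?}
\item \textit{Refinement: Can a greedy iteration that sees only the bits reach the accuracy that the number of pixels allows?}
\end{enumerate}
We answer the first question positively, with the optimal order of masks, and the second positively up to logarithmic factors. Wherever a one-bit pattern changes sign, the two true intensities are equal. Each such \emph{crossing} is an exact quadratic equation for $x$ in which the distortion plays no part. The difficulty is that the signal itself decides how many crossings there are and where they fall. We construct masks for which the crossings give a well conditioned system for all signals at once.

Section \ref{sec:back} sets up the model and reviews earlier work, and Section \ref{sec:summary} outlines our results. The theorems are stated in Section \ref{sec:onebit} and the algorithms in Section \ref{sec:greed}. Section \ref{sec:theory} gives the main steps of the analysis, and Section \ref{sec:comp} the running time. The remaining proofs are in the appendices.

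\medskip
\noindent\textbf{Notations:}
Vectors in $\CC^n$, $n\ge2$, are indexed by $0,\dots,n-1$. Products of vectors are entrywise, and $1_S$ is the indicator of $S$. We write $\|\cdot\|$ for the Euclidean and operator norms, $|\cdot|$ for the modulus and the Frobenius norm, and $p\cdot q$ for the real inner product. Put $\dist(z,x)=\min_{\phi}\|z-e^{i\phi}x\|$, $\TT=\RR/2\pi\ZZ$ and $\Omega_M=\{2\pi k/M:0\le k<M\}$. We set $\sign t=1$ for $t\ge0$ and $\sign t=-1$ otherwise. The letters $c,C$ stand for positive constants that can vary between lines. They never depend on the dimension, the number of masks or the number of pixels.

\section{Background and Previous Work}\label{sec:back}

For a mask $w\in\CC^n$, the field at the detector is
\[
A_wx(\omega)=\sum_{j}w_jx_je^{ij\omega},\qquad \omega\in\TT .
\]

\begin{definition}[One-bit diffraction patterns]\label{def:model}
Let $(w^1_l,w^2_l)$, $l=1,\dots,L$, be pairs of masks. The detector returns
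\[
b^k_l(\omega)=\theta_{l,\omega}\big(|A_{w^k_l}x(\omega)|^2+e^k_l(\omega)\big),\qquad k=1,2,
\]
where each $\theta_{l,\omega}:\RR\to\RR$ is unknown and strictly increasing, and $|e^k_l(\omega)|\le\nu$. The $l$-th one-bit pattern is $y_l=\sign(b^1_l-b^2_l)$. The \emph{full} pattern is this function on $\TT$. With \emph{oversampling} $R\in\{1,2,\dots\}$ it is observed at the $N=Rn$ pixels of $\Omega_N$, for a total of $m=LN$ bits. We take $\nu=0$ unless noise is mentioned.
\end{definition}

The bits do not depend on $\theta_{l,\omega}$. Without noise they are also unchanged when $x$ is multiplied by a nonzero scalar, so we measure errors on unit vectors.

\medskip
\noindent\textbf{Coded Diffraction with Exact Intensities.}
Bandeira, Chen and Mixon \cite{BCM14} constructed $O(\log n)$ masks whose intensities determine every signal. For a fixed signal and random masks, PhaseLift was shown to succeed with $O(\log^4n)$ masks in \cite{CLS15}, with $O(\log^2n)$ in \cite{GKK17}, and recently with $O(\log n)$ by Huang and Li \cite{HL26}. These results need the values of the intensities.

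\medskip
\noindent\textbf{One-Bit Phase Retrieval.}
For a fixed signal, \cite{MR13} obtains squared error $\epsilon$ from $O(\epsilon^{-2}n\log n)$ independent Gaussian comparisons. Mroueh \cite{Mro14} obtains it from $O(\epsilon^{-2}\log^3n)$ pairs of Gaussian masks with $R=1$. Chen and Fannjiang \cite{CF23} study one-bit coded diffraction in tomography, where the quality again improves with the number of patterns. Chen and Yuan \cite{CY24} found the optimal rate $n/m$, up to logarithms, and attained it efficiently. Their model has real signals, independent Gaussian sensing vectors and a known threshold.

\medskip
\noindent\textbf{Recovery from Zero Crossings.}
Logan \cite{Log77} showed that, under a condition on its zeros, a bandpass signal occupying less than an octave is determined up to scale by its sign changes. Curtis, Oppenheim and Lim \cite{COL85} proved uniqueness from Fourier sign information under an irreducibility condition. There the signs are those of a linear function of the unknown, and exceptional signals are excluded. Our Lemma \ref{lem:logan} adapts Logan's zero-counting argument.

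\section{Summary of Our Main Results and Techniques}\label{sec:summary}

\subsection{Exact Recovery under Unknown Distortions}

A signal supported on a short interval has slowly varying patterns, hence too few crossings. In fact no finite number of Gaussian masks recovers a single spike exactly (Theorem \ref{thm:limits}). We overcome this with $O(\log n)$ periodic windows. They locate the support of $x$ and cut off a piece at one end of it. This piece serves as an unknown reference wave. It may be arbitrarily weak, because the sign of an interference term does not depend on its size. A winding number argument then gives exact recovery from $O(\log n)$ explicit masks.

\subsection{Greedy Refinement from the Bits Alone}

For a quantitative result we combine the windows with Gaussian masks. We start from the spectral estimate of \cite{MR13,Mro14} and run subgradient descent on the crossing equations. The main tool is a law of large numbers for nonlinear statistics of masked Fourier transforms (Theorem \ref{thm:ulln}). It holds simultaneously for all signals with only $O(\log n)$ masks, and so allows us to work at crossings that depend on the signal.

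\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
 & Data & Sensing & Signals & Error\\\hline
\cite{HL26} & intensities & $O(\log n)$ masks & one, fixed & $0$\\\hline
\cite{MR13} & comparisons & i.i.d.\ Gaussian & one, fixed & $O((n\log n/m)^{1/4})$\\\hline
\cite{Mro14} & comparisons & $2L$ masks & one, fixed & $O((\log^3n/L)^{1/4})$\\\hline
\cite{CY24} & known threshold & i.i.d.\ Gaussian & a real annulus & $O((n/m)\log^2(m/n))$\\\hline
Theorem \ref{thm:exact} & full patterns & $\Theta(\log n)$ masks & all & $0$\\\hline
Theorem \ref{thm:all} & comparisons & $O(\log^2n)$ masks & all & $O((n/m)\log^2n)$\\\hline
Theorem \ref{thm:gauss} & comparisons & $O(\log n)$ masks & all of width $\ge\kappa$ & $O_\kappa((n/m)\log n)$\\\hline
\end{tabular}
\caption{Recovery guarantees. In the last three rows the masks do not depend on the accuracy.}
\end{table}

\section{Phase Retrieval from One-Bit Patterns}\label{sec:onebit}

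\subsection{Quantization and Windows}

Every pair of masks can be written as $(u+v,u-v)$. Its noiseless pattern is then
\begin{equation}\label{eq:polar}
y=\sign\re\big(A_ux\,\overline{A_vx}\big).
\end{equation}
We call the pair \emph{tied} at $x$ if its two intensities agree on all of $\TT$.

\begin{definition}[Windows]
For $0\le k\le\lceil\log_2n\rceil$, the \emph{blocks} of scale $k$ are the level sets of $j\mapsto\lfloor j/2^k\rfloor$ in $\{0,\dots,n-1\}$. The four \emph{windows} of scale $k$ are the sets $\{j:\lfloor j/2^k\rfloor\equiv s \pmod 4\}$, $s=0,1,2,3$. A set is \emph{occupied} if it meets the support of $x$.
\end{definition}

\begin{lemma}[Locating the support]\label{lem:windows}
Let $x\ne0$. From the list of occupied windows one can compute an interval $J$, with $d$ elements, that contains the support of $x$. If $d\ge2$, one can also compute two occupied windows $S_-,S_+$ of the same scale with
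\[
j_+-j_-\ge d/4,\qquad\text{where } j_-=\max(S_-\cap J),\quad j_+=\min(S_+\cap J).
\]
\end{lemma}

\subsection{Geometric Intuition}

For unit vectors $x,x'$ on an interval of $d$ indices, define the \emph{width}
\begin{equation}\label{eq:width}
\beta(x,x')=\frac1d\Big(\sum_{j,k}|x_j|^2|x'_k|^2(j-k)^2\Big)^{1/2}.
\end{equation}
Two point sources at distance $|j-k|$ produce $|j-k|$ fringes. One therefore expects the interference of $x$ and $x'$ to have about $\beta d$ crossings. When $\beta$ is bounded below, each pattern supplies a number of equations proportional to the number of unknowns. The pixels locate each crossing to within $2\pi/N$, which perturbs its equation by about $d/N$. By Lemma \ref{lem:windows}, the energy of $x$ cannot be close to both $S_-\cap J$ and $S_+\cap J$, so one of the two windows yields a width bounded below.

\subsection{Main Results}

\begin{theorem}[Exact recovery]\label{thm:exact}
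Let $L_*(n)$ be the least number of pairs of masks whose full one-bit patterns determine every nonzero $x\in\CC^n$ up to a scalar. Then
\[
\log_2n\le L_*(n)\le1536\,(\lceil\log_2n\rceil+1).
\]
The upper bound holds for explicit masks.
\end{theorem}

\begin{theorem}[Efficient recovery of every signal]\label{thm:all}
There are absolute constants $c,C$ with the following property. Let $L_0\ge C\log n$, and let $g_l,g'_l\sim\mathcal{CN}(0,I_n)$, $l\le L_0$, be independent. Use the $O(L_0\log n)$ pairs
\[
(g_l+1_Sg'_l,\ g_l-1_Sg'_l),\qquad l\le L_0,\quad S\text{ a window}.
\]
With probability at least $1-e^{-cL_0}$, for every unit $x\in\CC^n$ and every $R$, Algorithm \ref{alg:all} returns $\hat x$ with
\[
\dist(\hat x,x)\le C/R .
\]
\end{theorem}

The next result concerns the masks used in \cite{MR13,Mro14}. Here $\beta$ is computed with $d=n$.

\begin{theorem}[Gaussian masks and noise]\label{thm:gauss}
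For every $\kappa>0$ there are $c,C$ with the following property. Take $L\ge C\log n$ pairs of independent $\mathcal{CN}(0,I_n)$ masks. With probability at least $1-e^{-cL}$, for every unit $x$ with $\beta(x,x)\ge\kappa$, every $R$, every $\nu$ and all noise bounded by $\nu$, Algorithm \ref{alg:cross} returns $\hat x$ with
\[
\dist(\hat x,x)\le C\,(1/R+\nu).
\]
\end{theorem}

The width condition does not require flatness. For example, it holds for two equal spikes at distance $n/2$ with $\kappa=1/3$. Without noise, both algorithms converge to $x$ as $R\to\infty$, with the masks fixed.

\begin{theorem}[Limits of every design]\label{thm:limits}
Fix any $L$ pairs of masks.
\begin{enumerate}
\item[(a)] If $m\ge2n$, every decoder has error at least $n/(16em)=1/(16eLR)$ in the supremum over unit vectors.
\item[(b)] Let $x\neq0$ be supported on $s$ consecutive indices, with $4L(s-1)\le n-2$. Then some $z\notin\CC x$ has the same full pattern as $x$ for every pair that is not tied at $x$.
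\end{enumerate}
\end{theorem}

By (a), the decay $1/R$ is optimal. For Gaussian masks and a fixed $x$ there is almost surely no tie, so (b) shows that Theorem \ref{thm:gauss} needs some width condition. On a tied pair, arbitrarily small noise can produce any bits. Hence (b) also shows that the noise tolerance of Theorem \ref{thm:gauss} cannot hold for all signals under any design.

\begin{remark}[Images]
List an $n_1\times n_2$ image row by row. Then $A_wx(\omega)$ is its masked two-dimensional transform at $(n_2\omega,\omega)$. The theorems therefore apply to images, with the pixels placed along this closed line in the frequency torus.
\end{remark}

\begin{remark}[Remaining gaps]
We do not know whether $O(\log n)$ masks suffice in Theorem \ref{thm:all}. Our upper and lower error bounds differ by a factor of order $L$. We have not optimized the constants.
\end{remark}

\section{Greedy Refinements via Zero Crossings}\label{sec:greed}

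\subsection{A Bilinear Problem}

Theorems \ref{thm:all} and \ref{thm:gauss} reduce to one problem. Let $J$ be an interval of $d$ indices, $2\le d\le n$. Translating $J$ multiplies both fields in \eqref{eq:polar} by the same unimodular factor, so we relabel it as $\{0,\dots,d-1\}$. Let $g_l,g'_l$, $l\le L$, be independent standard complex Gaussian masks. For $z,z'\in\CC^d$ put
\[
B(z,z')(l,\omega)=\re\big(A_{g_l}z(\omega)\,\overline{A_{g'_l}z'(\omega)}\big).
\]
We say that bits $y$ are \emph{$\nu$-consistent} with unit vectors $x,x'$ if $y=\sign B(x,x')$ at every pixel where $|B(x,x')|>\nu$. The task is to recover $x$.

The initialization uses the $d\times d$ matrix $\hat C$ defined by
\begin{equation}\label{eq:Chat}
z'^*\hat Cz=\frac1{Ln}\sum_{l}\sum_{\omega\in\Omega_n}y_l(\omega)A_{g_l}z(\omega)\overline{A_{g'_l}z'(\omega)} .
\end{equation}
This is the bilinear form of the one-bit spectral matrix of \cite{MR13,Mro14}.

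For the refinement, let $M=Kd$ with $K$ a constant integer. Divide $\TT$ into $M$ equal half-open arcs centered at the points of $\Omega_M$, called \emph{cells}. For each $l$ and each cell containing two adjacent pixels with different bits, choose one such pixel $\omega$ and put $(l,\omega)$ in a set $\cZ$. Write
\[
\|f\|_\cZ=\frac1{LM}\sum_{(l,\omega)\in\cZ}|f(l,\omega)| .
\]
We minimize $\|B(z,z')\|_\cZ$ on an affine space that fixes the two norms and the common phase to first order. The geometric step sizes go back to Goffin \cite{Gof77}; they are used for bilinear $\ell_1$ losses in \cite{CDDD19}. The constants $K$, $\eta_0$, $\lambda\in(0,1)$ and $C$ below depend only on a lower bound $\kappa$ for the width.

\begin{algorithm}[H]
\caption{CrossingDescent}\label{alg:cross}
\begin{algorithmic}[1]
\State Let $p_0=(z_0,z'_0)$ be unit vectors maximizing $\re z_0'^*\hat Cz_0$. Form $\cZ$.
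\State Let $\Pi$ be the orthogonal projection onto $H=\{(h,h'):z_0^*h=0,\ \re z_0'^*h'=0\}$.
\For{$t=0,\dots,t_0-1$, where $t_0=\lceil C\log 2R\rceil$}
\State $\zeta_t\gets$ the gradient at $p_t$ of $p\mapsto\frac1{LM}\sum_{\cZ}\sign(B(p_t))\,B(p)$
\State $p_{t+1}=(z_{t+1},z'_{t+1})\gets p_t-\eta_0\lambda^t\,\Pi\zeta_t$
\EndFor
\State \textbf{return} $z_{t_0}/\|z_{t_0}\|$
\end{algorithmic}
\end{algorithm}

\subsection{Choosing the Reference}

For a unit vector $z$ on $J$, let $\mu(z)=\sum_j|z_j|^2j/d$ be its normalized center of energy.

\begin{algorithm}[H]
\caption{WindowedCrossingDescent}\label{alg:all}
\begin{algorithmic}[1]
\State Declare a window occupied if one of its bits equals $-1$.
\State Compute $J,S_-,S_+$ by Lemma \ref{lem:windows}. If $J=\{j\}$, \textbf{return} the $j$-th basis vector.
\State Compute $z_0$ as in Algorithm \ref{alg:cross}, on $J$, from the bits of $S_-$.
\State Set $S=S_+$ if $\mu(z_0)\le(j_-+j_+)/(2d)$, and $S=S_-$ otherwise.
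\State \textbf{return} the output of Algorithm \ref{alg:cross} on $J$, with the bits of $S$ and $\kappa=1/10$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

We keep the setting of Section \ref{sec:greed}. A statement holds \emph{with high probability} if it fails with probability at most $e^{-cL}$ whenever $L\ge C\log n$. Here $c,C$ depend only on the parameters fixed in the statement. This property survives a union bound over polynomially many events with the same constants.

\subsection{Uniform Concentration}

Let $G_{l,j}=(g_{l,j},g'_{l,j})^T\in\CC^2$. For $X\in\CC^{d\times r}$ with rows $X_j$, define
\[
U^X(l,\omega)=\sum_je^{ij\omega}G_{l,j}X_j\in\CC^{2\times r}.
\]
This matrix lists the fields of all columns of $X$ under both masks. Its law is Gaussian and depends only on $X^*X$. Let $\avg{f}_M$ be the average of $f(l,\omega)$ over $l\le L$ and $\omega\in\Omega_M$.

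\begin{theorem}[Uniform law of large numbers]\label{thm:ulln}
Fix $r$, $\rho$, $\delta>0$ and a continuous $\varphi:\CC^{2\times r}\to\RR$ of at most quadratic growth. For each $M\ge d$, with high probability,
\[
\sup_{|X|\le\rho}\big|\avg{\varphi(U^X)}_M-\EE\varphi(U^X)\big|\le\delta .
\]
\end{theorem}

A direct union bound cannot prove this, since there are only $L$ independent patterns. Our proof, in Appendix \ref{app:ulln}, is a Lindeberg replacement along dyadic blocks of the sorted rows. Decompositions by sorted coordinates are standard in compressed sensing; see for example \cite{KW11}. A summation by parts prevents the loss of a second factor $\log n$.

\subsection{Correctness of the Initialization and the Refinement}

The next three propositions are proved in Appendix \ref{app:refine}.

\begin{proposition}[Initialization]\label{prop:init}
Fix $0<\delta<1/12$. There is $\nu_0>0$ such that, with high probability,
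\[
\|\hat C-\tfrac12x'x^*\|\le\delta
\]
for all unit $x,x'$ and all bits that are $\nu_0$-consistent with them. If unit vectors $z_0,z_0'$ satisfy $\re z_0'^*\hat Cz_0\ge\frac12-2\delta$, then, after multiplying $x,x'$ by a common phase,
\begin{equation}\label{eq:close}
z_0^*x\in[1-6\delta,1],\qquad\re z_0'^*x'\in[1-6\delta,1].
\end{equation}
In particular $\|z_0-x\|^2\le12\delta$ and $\|z_0'-x'\|^2\le12\delta$.
\end{proposition}

\begin{proposition}[The crossing equations are well conditioned]\label{prop:cross}
Fix $\kappa>0$. There are $K$, $\epsilon_0>0$ and $c_1\in(0,1]$ such that the following holds with high probability. For all unit $x,x'$ with $\beta(x,x')\ge\kappa$, all $N,\nu$ with $\epsilon:=d/N+\nu\le\epsilon_0$, and all $\nu$-consistent bits:
\begin{enumerate}
\item[(a)] $\|B(z,z')\|_\cZ\le40\|z\|\|z'\|$ for all $z,z'$;
\item[(b)] $\|B(x,x')\|_\cZ\le C\epsilon$;
\item[(c)] $\|B(h,x')+B(x,h')\|_\cZ\ge c_1\|(h,h')\|$ whenever $x^*h=0$ and $\re x'^*h'=0$.
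\end{enumerate}
\end{proposition}

\begin{proposition}[Convergence]\label{prop:conv}
Fix $\kappa>0$. For suitable $K,\eta_0,\lambda$, with high probability the iterates of Algorithm \ref{alg:cross} satisfy
\[
\dist(z_t/\|z_t\|,x)\le C(\lambda^t+d/N+\nu)
\]
for all $t,R,\nu$, all unit $x,x'$ with $\beta(x,x')\ge\kappa$, and all $\nu$-consistent bits.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The masks $g_l=(w^1_l+w^2_l)/\sqrt2$ and $g'_l=(w^1_l-w^2_l)/\sqrt2$ are independent standard Gaussians. The difference of the two true intensities is $2B(x,x)$, and the noise changes it by at most $2\nu$. So the bits are $\nu$-consistent with $(x,x)$. Apply Proposition \ref{prop:conv} with $d=n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
We use the results above with $L=L_0$, simultaneously for the at most $n^2$ intervals $J$. In Proposition \ref{prop:init} we take $12\delta\le80^{-2}$.

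If $S$ is not occupied, all its bits are $1$. If it is occupied, then by \eqref{eq:polar} its bits are $\sign B(x,x')$, where $x'=1_Sx/\|1_Sx\|$. By Lemma \ref{lem:tools}(c), $\EE\max(-B(x,x'),0)=1/4$. Theorem \ref{thm:ulln} therefore shows that, with high probability, $B(x,x')$ is negative at some $(l,\omega)$ with $\omega\in\Omega_n$, for all unit $x,x'$. Thus step 1 of Algorithm \ref{alg:all} is correct. If $d=1$ the output is exact.

Let $d\ge2$. Proposition \ref{prop:init} gives $|\mu(z_0)-\mu(x)|\le2\dist(z_0,x)\le1/40$. Suppose $S=S_+$; the other case is symmetric. Then $\mu(x')\ge j_+/d$, and Jensen's inequality gives
\[
\beta(x,x')\ge\mu(x')-\mu(x)\ge\frac{j_+-j_-}{2d}-\frac1{40}\ge\frac1{10}.
\]
Proposition \ref{prop:conv} applies with $\nu=0$ and $d/N\le1/R$.
\end{proof}

\section{Computational Aspects}\label{sec:comp}

The occupied windows and the set $\cZ$ are found in one pass over the bits. By \eqref{eq:Chat}, multiplication by $\hat C$ or $\hat C^*$ costs $O(L)$ fast Fourier transforms of size $n$. By Proposition \ref{prop:init}, the largest singular value of $\hat C$ is at least $\frac12-\delta$ and the others are at most $\delta$. The analysis needs only $\re z_0'^*\hat Cz_0\ge\frac12-2\delta$. The power method from a random start achieves this in $O(\log n)$ steps, with probability at least $1-n^{-2}$. Each of the $O(\log2R)$ descent steps costs $O(L)$ transforms of size $N$. Both algorithms therefore use $O(m\log^2m)$ arithmetic operations.

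\appendix

\section{Exact Recovery and Lower Bounds}

\begin{proof}[Proof of Lemma \ref{lem:windows}]
At the largest scale there is one block. Suppose the occupied blocks of scale $k>0$ are known and lie within two consecutive blocks. Their at most four children belong to different windows, so the occupied blocks of scale $k-1$ can be read off. Descend in this way until the occupied blocks span three or four consecutive blocks, or until $k=0$.

Let $J$ run from the first occupied block to the last, and let $S_-,S_+$ be the windows of these two blocks. Each window meets $J$ in at most one block. If $J$ has three or four blocks, then $j_+-j_->2^k\ge d/4$. Otherwise $k=0$, and either $d=1$, or $d=2$ and $j_+-j_-=1$.
\end{proof}

Let $f$ be a nonzero polynomial in $e^{i\omega}$. The function $f/\bar f$ extends to a real-analytic map from $\TT$ to the unit circle. Let $\ind f$ be its winding number. A root inside, on or outside the unit circle contributes $2$, $1$ or $0$ respectively. Hence
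\begin{equation}\label{eq:ind}
2j_1\le\ind f\le2j_2\qquad\text{if the frequencies of $f$ lie in }[j_1,j_2].
\end{equation}

\begin{lemma}[Phase from crossings]\label{lem:logan}
Let $f,h,\tilde f,\tilde h$ be nonzero polynomials with frequencies in a common interval of $d$ integers. Suppose $|\ind f-\ind h|\ge d/4$ and
\[
\sign\re(e^{-i\alpha}f\bar h)=\sign\re(e^{-i\alpha}\tilde f\,\overline{\tilde h})\quad\text{on }\TT,\qquad\text{for all }\alpha\in\tfrac{\pi}{24}\ZZ .
\]
Then $(\tilde f/f)/(\tilde h/h)$ is real outside a finite set.
\end{lemma}

\begin{proof}
Put $W=f\bar h$ and $\tilde W=\tilde f\,\overline{\tilde h}$. Write $W=\rho e^{i\psi}$ on $\RR$, with $\rho,\psi$ real-valued and real-analytic. Then $|\psi(2\pi)-\psi(0)|=\pi|\ind f-\ind h|\ge\pi d/4$. So at least $6d-1$ levels $\pi/2+\alpha$, with $\alpha\in\frac\pi{24}\ZZ$, lie strictly between $\psi(0)$ and $\psi(2\pi)$. For each level, choose a point of $(0,2\pi)$ where $\psi-\pi/2-\alpha$ changes sign. These points are distinct, and at most $2d-2$ of them are zeros of $W$.

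At each remaining point, $\re(e^{-i\alpha}W)=\rho\cos(\psi-\alpha)$ changes sign. By continuity $\re(e^{-i\alpha}\tilde W)$ vanishes there too, so $\im(\tilde W\overline W)=0$. This trigonometric polynomial has degree at most $2d-2$ and at least $4d+1$ zeros. It is therefore zero. Finally, $(\tilde f/f)/(\tilde h/h)=\tilde W\overline W/|f\tilde h|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Every pattern of a basis vector is constant on $\TT$. To distinguish the $n$ basis vectors we need $2^L\ge n$.

For the upper bound, define four masks with no zero entries:
\[
u_1=(1)_j,\qquad u_2=(1+j/n)_j,\qquad u_3=u_1+u_2,\qquad u_4=u_1+iu_2 .
\]
Use all pairs $(u+v,u-v)$ of the following form. The mask $v$ is $e^{i\alpha}1_S$, where $S$ is a window and $\alpha$ is one of the $48$ multiples of $\pi/24$. The mask $u$ is one of $u_1,\dots,u_4$, or the indicator of a window of the same scale as $S$. This makes $4\cdot48\cdot8=1536$ pairs per scale.

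Let $x,z\ne0$ have the same full patterns. The pair with $u=1_S$, $v=-1_S$ has pattern $\sign(-|A_{1_S}x|^2)$, which shows whether $S$ is occupied. Hence Lemma \ref{lem:windows} gives the same $J,S_-,S_+$ for $x$ and $z$. If $d=1$ we are done. Otherwise put $h_\pm=A_{1_{S_\pm}}x$ and $f_k=A_{u_k}x$, and let tildes denote the same polynomials for $z$. All of them are nonzero.

By \eqref{eq:ind}, $\ind h_+-\ind h_-\ge d/2$. So Lemma \ref{lem:logan} applies to $(h_+,h_-)$. For each $k$, it also applies to at least one of $(f_k,h_-)$ and $(f_k,h_+)$. Outside a finite set we thus have
\[
\tilde f_k=t_k\,(\tilde h_-/h_-)\,f_k,\qquad t_k\text{ real},\quad k=1,\dots,4 .
\]
The definitions of $u_3$ and $u_4$ give
\[
(t_1-t_3)f_1=(t_3-t_2)f_2,\qquad(t_1-t_4)f_1=i(t_4-t_2)f_2 .
\]
At a point where $f_1f_2\ne0$ and $t_1\ne t_2$, all four differences would be nonzero. Then $f_1/f_2$ would be both real and imaginary, which is impossible. So $\tilde f_2/\tilde f_1=f_2/f_1$ outside a finite set. Since $f_2=f_1+\partial_\omega f_1/(in)$, the polynomials $f_1$ and $\tilde f_1$ have the same logarithmic derivative. Hence $z$ is a multiple of $x$.
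\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
(a) Almost every unit vector has a multiple whose first entry is $1$. The bits are the signs of $m$ quadratic polynomials in the other $k=2n-2$ real coordinates. By Lemma \ref{lem:tools}(d), the decoder has at most $(16em/k)^k$ outputs on these vectors. The unit vectors within distance $\epsilon\le1$ of a given complex line have normalized measure $\epsilon^{k}$. If the error is always at most $\epsilon$, then $(16em\epsilon/k)^k\ge1$. Now use $k\ge n$.

(b) Let $D_l(x)$ be the difference of the two intensities. If the pair is not tied, $D_l(x)$ is a nonzero trigonometric polynomial of degree at most $s-1$. It has at most $2(s-1)$ zeros on $\TT$, counted with multiplicity. Require $A_{w^1_l}h$ and $A_{w^2_l}h$ to vanish at these zeros to at least the same orders, for all such $l$. Require also $x^*h=0$. These are at most $n-1$ linear conditions, so there is a solution $h\ne0$. On $\TT$ we then have $|D_l(x+th)-D_l(x)|\le C'|t|\,|D_l(x)|$ for $|t|\le1$, with $C'$ depending on $x$, $h$ and the masks. Take $z=x+th$ with $t\neq0$ small.
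\end{proof}

\section{Uniform Concentration}\label{app:ulln}

\begin{proof}[Proof of Theorem \ref{thm:ulln}]
We drop the subscript $M$ and write $\|f\|_2=\avg{|f|^2}^{1/2}$. After rescaling $\varphi$ we may assume $\rho=1$.

\medskip\noindent\textbf{Reductions.}
Since $M\ge d$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\|U^X\|_2^2=\sum_j|X_j|^2\cdot\frac1L\sum_l|G_{l,j}|^2 .
\end{equation}
With high probability, all $d$ inner averages are within any prescribed constant of their mean $2$. This proves the theorem for $1+|U|^2$. It also shows that, with high probability,
\begin{equation}\label{eq:E0}
\max_j\frac1L\sum_l|G_{l,j}|^2\le4 .
\end{equation}

Let $\chi$ be a continuous, compactly supported cutoff with values in $[0,1]$, equal to $1$ on a large ball. Then $|\varphi(1-\chi)|$ is at most a constant times $(1+|U|^2)-(1+|U|^2)\chi$. The expectation of this function is small, uniformly in $X$. So it suffices to treat continuous functions of compact support, applied to $\varphi\chi$ and $(1+|U|^2)\chi$. By uniform approximation and scaling, we may assume that $\varphi$ is smooth, $|\nabla\varphi|\le1$, and $\nabla\varphi$ is $1$-Lipschitz.

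Round the real and imaginary parts of $X$ toward zero to multiples of $\eta=\delta/(16\sqrt{2rd})$. On the event \eqref{eq:E0}, this changes the deviation by at most $\delta/4$. From now on $X$ lies in this grid.

\medskip\noindent\textbf{Decomposition.}
Sort the rows of $X$ by decreasing norm. Let $S_t$ be the indices in positions $2^{t-1},\dots,2^t-1$, for $1\le t\le T=\lceil\log_2(d+1)\rceil$; the last set may be shorter. Let $m_t$ be the largest row norm on $S_t$, and put $e_t=2^tm_t^2$ and $m_{T+1}=0$. For $t\ge2$, each of the $2^{t-2}$ rows in $S_{t-1}$ has norm at least $m_t$. Hence
\begin{equation}\label{eq:energy}
\sum_{t=1}^Te_t\le6,\qquad\sum_{j\in S_t}|X_j|^2\le e_t/2 .
\end{equation}

Let $\xi_t$ be the part of $U^X$ coming from $S_t$. Put $U_t=\xi_1+\dots+\xi_t$ and $U_0=0$. Let $\Sigma_t$ be the sum of $X_j^*X_j$ over $j\notin S_1\cup\dots\cup S_t$. Define $\varphi_t(U)=\EE\varphi(U+\Gamma_t)$, where $\Gamma_t$ has the law of $(U_T-U_t)(l,\omega)$. This law depends only on $\Sigma_t$. Each $\varphi_t$ satisfies the same gradient bounds as $\varphi$. Also $\varphi_T=\varphi$ and $\varphi_0(0)=\EE\varphi(U^X)$. Put
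\[
f_t=\nabla\varphi_t(U_t),\qquad\Delta_0=f_0,\qquad\Delta_t=f_t-f_{t-1},
\]
\[
R_t=\avg{\varphi_t(U_t)-\varphi_{t-1}(U_{t-1})-f_{t-1}\cdot\xi_t}.
\]
Telescoping, and then summing $\sum_tf_{t-1}\cdot\xi_t$ by parts, we get
\begin{equation}\label{eq:decomp}
\avg{\varphi(U^X)}-\EE\varphi(U^X)=\sum_{t=1}^TR_t+\sum_{t=0}^{T-1}\avg{\Delta_t\cdot(U_T-U_t)} .
\end{equation}
We have $\varphi_{t-1}(U)=\EE\varphi_t(U+\xi_t(l,\omega))$ and $\EE|\xi_t(l,\omega)|^2\le e_t$. Therefore, pointwise,
\begin{equation}\label{eq:Delta}
|\Delta_0|\le1,\qquad|\Delta_t|\le|\xi_t|+\sqrt{e_t}\quad(t\ge1).
\end{equation}

The \emph{record} of $X$ at time $t$ consists of $S_1,\dots,S_t$, the rows on these sets, $\Sigma_t$ and $m_{t+1}$. The random quantities $R_t$ and $\Delta_t$ depend on $X$ only through this record. It contains fewer than $2^t$ rows, each with at most $d(3/\eta)^{2r}$ choices of position and value. The number $m_{t+1}^2$ and the entries of $\Sigma_t$ lie in $\eta^2(\ZZ+i\ZZ)$ and have modulus at most $1$. Fix $\Lambda$ with $\log2d\le\Lambda\le L$. There are then at most $\exp(C_02^t\Lambda)$ records at time $t$, where $C_0=C_0(r,\delta)$. Put $p_t=(C_0+3)2^t\Lambda$. The constants below depend only on $r$ and $\delta$.

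\medskip\noindent\textbf{Bounding $R_t$.}
Fix a record and condition on the mask entries outside $S_t$. Then $R_t$ is a centered function of the Gaussian vector $G=(G_{l,j})_{l\le L,\,j\in S_t}$. Its derivative with respect to $\xi_t$, in the direction $\xi$, is $\avg{\Delta_t\cdot\xi}$. By \eqref{eq:parseval}, the linear map $G\mapsto\xi_t$ has norm at most $m_t/\sqrt L$. With \eqref{eq:Delta}, this gives
\[
|\nabla_GR_t|\le\frac{m_t}{\sqrt L}\|\Delta_t\|_2\le\frac{m_t}{\sqrt L}\Big(\frac{m_t|G|}{\sqrt L}+\sqrt{e_t}\Big).
\]
By Lemma \ref{lem:tools}(b), $(\EE|G|^{p_t})^{1/p_t}\le\sqrt{2^tL}+C\sqrt{p_t}\le C\sqrt{2^tL}$. The same lemma now gives
\[
(\EE|R_t|^{p_t})^{1/p_t}\le C\sqrt{p_t}\,\frac{m_t}{\sqrt L}\sqrt{e_t}\le Ce_t\sqrt{\Lambda/L}.
\]
By Markov's inequality, with probability at least $1-e^{-p_t}$,
\begin{equation}\label{eq:R}
|R_t|\le Ce_t\sqrt{\Lambda/L}.
\end{equation}

\medskip\noindent\textbf{Bounding the linear terms.}
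Fix a record at time $t<T$ and condition on the mask entries in $S_1\cup\dots\cup S_t$. This fixes $\Delta_t$. Let $Y$ be the supremum of $|\avg{\Delta_t\cdot U^Z}|$ over all $Z$ that vanish on these sets and satisfy $|Z|\le1$ and $\max_j|Z_j|\le m_{t+1}$. Then $Y$ bounds the $t$-th term of the last sum in \eqref{eq:decomp}, for every $X$ with this record.

Let $c_{l,j}\in\CC^{2\times r}$ be the discrete Fourier coefficients of $\Delta_t(l,\cdot)$. Then
\[
\avg{\Delta_t\cdot U^Z}=\re\sum_jZ_j\Big(\frac1L\sum_lc_{l,j}^*G_{l,j}\Big),\qquad\frac1L\sum_{l,j}|c_{l,j}|^2\le\|\Delta_t\|_2^2 .
\]
Only indices $j$ on which we have not conditioned appear in the first sum. Cauchy--Schwarz therefore gives $\EE Y\le\|\Delta_t\|_2/\sqrt L$. By \eqref{eq:parseval}, $Y$ is a Lipschitz function of the remaining mask entries, with constant $m_{t+1}\|\Delta_t\|_2/\sqrt L$. By Lemma \ref{lem:tools}(a), with probability at least $1-e^{-p_t}$,
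\begin{equation}\label{eq:Y}
Y\le\frac{\|\Delta_t\|_2}{\sqrt L}\big(1+C\sqrt{e_{t+1}\Lambda}\big).
\end{equation}

\medskip\noindent\textbf{Conclusion.}
The bounds \eqref{eq:R} and \eqref{eq:Y} hold for all times and all records, except with probability $\sum_{t\ge0}2\exp(-3\cdot2^t\Lambda)\le e^{-\Lambda}$. Put $e_0=1$. On the event \eqref{eq:E0}, the bounds \eqref{eq:energy} and \eqref{eq:Delta} give $\|\Delta_t\|_2\le3\sqrt{e_t}$. So the absolute value of \eqref{eq:decomp} is at most
\[
\frac C{\sqrt L}\Big(\sqrt\Lambda\sum_te_t+\sum_t\sqrt{e_t}+\sqrt\Lambda\sum_t\sqrt{e_te_{t+1}}\Big)\le C\,\frac{\sqrt\Lambda+\sqrt T}{\sqrt L}\le C\sqrt{\Lambda/L}.
\]
Here we used \eqref{eq:energy}, Cauchy--Schwarz and $T\le2\Lambda$. Choose $\Lambda=cL$, with $c$ so small that the last bound is at most $\delta/2$. This choice is allowed once $L\ge C\log n$.
\end{proof}

\section{Initialization and Refinement}\label{app:refine}

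In this appendix $a=A_{g_l}x(\omega)$, $a'=A_{g'_l}x'(\omega)$ and $P=\re(a\overline{a'})=B(x,x')$.

\subsection{Proof of Proposition \ref{prop:init}}

For unit $z,z'$ put $b=A_{g_l}z(\omega)$ and $b'=A_{g'_l}z'(\omega)$. Then $\EE[b\overline{b'}\mid a,a']=(z'^*x')(x^*z)\,a\overline{a'}$. By symmetry $\EE[\sign(P)\im(a\overline{a'})]=0$, and by Lemma \ref{lem:tools}(c), $\EE|P|=1/2$. Hence
\[
\EE\big[\sign(P)\re(b\overline{b'})\big]=\tfrac12\re(z'^*x'x^*z).
\]

Let $s:\RR\to[-1,1]$ be continuous and equal to $\sign$ outside $[-\nu_0,\nu_0]$. Let $\chi$ be continuous with $1_{[-\nu_0,\nu_0]}\le\chi\le1_{[-2\nu_0,2\nu_0]}$. Both $y$ and $\sign P$ differ from $s(P)$ by at most $2\chi(P)$. Since $P$ has density at most $1$, Cauchy--Schwarz gives $\EE[\chi(P)|b||b'|]\le2\sqrt{\nu_0}$.

Apply Theorem \ref{thm:ulln} with $M=n$, $X=[x,z,x',z']$ and accuracy $\delta/6$, to the functions $s(P)\re(b\overline{b'})$ and $\chi(P)|b||b'|$. Uniformly in the four vectors and the bits,
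\[
\big|\re z'^*(\hat C-\tfrac12x'x^*)z\big|\le\delta/2+8\sqrt{\nu_0}.
\]
Taking $\nu_0=(\delta/16)^2$ proves the norm bound.

The hypothesis on $z_0,z_0'$ now gives $\re[(z_0'^*x')(x^*z_0)]\ge1-6\delta$. Choose the common phase so that $x^*z_0\ge0$. Both factors have modulus at most $1$, so \eqref{eq:close} follows.\qed

\subsection{Proof of Proposition \ref{prop:cross}}

We measure lengths on $\TT$ in units of $1/d$, and a dot denotes the derivative in these units. A cell has half-length $\tau=\pi/K$, which we take to be at most $1$. Adjacent pixels are at distance $2\pi d/N$. With $D=\operatorname{diag}(j/d)$, the derivative of $A_wz$ is $A_w(iDz)$, and $\|Dz\|\le\|z\|$. Averages $\avg{\cdot}$ are over all $l$ and all cells.

\medskip\noindent\textbf{Parts (a) and (b).}
We use Gallagher's argument for the large sieve \cite{Gal67}. On a cell $I$, the oscillation of a function $f$ satisfies $(\osc_If)^2\le2\tau\int_I|\dot f|^2$. Sum over the cells and apply Parseval's identity. On the event \eqref{eq:E0} we obtain, for all $z$,
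\begin{equation}\label{eq:sieve}
\avg{(\osc_IA_{g_l}z)^2}\le16\tau^2\|z\|^2,\qquad\avg{\sup_I|A_{g_l}z|^2}\le(8+32\tau^2)\|z\|^2\le40\|z\|^2 .
\end{equation}
The same holds for $g'_l$. For each $l$, the set $\cZ$ has at most one point in each cell, so (a) follows by Cauchy--Schwarz.

If two adjacent pixels have different bits, then $P\ge-\nu$ at one and $P\le\nu$ at the other. So $|P|\le\nu$ somewhere on the closed arc between them. At a point of $\cZ$ in the cell $I$, we thus have $|P|\le\nu+(2\pi d/N)\sup_I|\dot P|$. By \eqref{eq:sieve}, $\avg{\sup_I|\dot P|}\le80$. This proves (b).

\medskip\noindent\textbf{A Gaussian estimate.}
For (c), assume $\|(h,h')\|=1$. Put $b=A_{g_l}h(\omega)$, $b'=A_{g'_l}h'(\omega)$ and
\[
V=(a,\dot a,b,a',\dot a',b'),\qquad\dot P=\re(\dot a\overline{a'}+a\overline{\dot a'}),\qquad Q=\re(b\overline{a'}+a\overline{b'}).
\]
We must bound $\|Q\|_\cZ$ from below. We claim that there are $\gamma\in(0,1]$ and $C_1,c_0>0$, depending only on $\kappa$, such that at any fixed $(l,\omega)$
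\begin{equation}\label{eq:gauss}
\PP\big(|P|\le s,\ |\dot P|\ge2\gamma,\ |Q|\ge2\gamma,\ |V|\le C_1\big)\ge c_0s,\qquad0<s\le1/2 .
\end{equation}

The relative phase of $a$ and $a'$ is uniform and independent of their moduli. So the event $\{1\le|a|,|a'|\le2,\ |P|\le s\}$ has probability at least $2c_0s$, for an absolute $c_0$. On this event $|\im(a\overline{a'})|\ge1/2$. Condition on such values of $a,a'$.

Let $\mu=x^*Dx$ and $\sigma=\|Dx-\mu x\|$, and define $\mu',\sigma'$ likewise. Expanding \eqref{eq:width} gives $\beta(x,x')^2=\sigma^2+\sigma'^2+(\mu-\mu')^2$. Conditionally, $\dot a$ is a complex Gaussian with mean $i\mu a$ and variance $\sigma^2$, and similarly for $\dot a'$. Hence $\dot P$ is a real Gaussian with
\[
\text{mean }-(\mu-\mu')\im(a\overline{a'}),\qquad\text{variance }\tfrac12(\sigma^2|a'|^2+\sigma'^2|a|^2).
\]
Its second moment is at least $\kappa^2/4$.

Next write $h'=itx'+h'_\perp$, with $t$ real and $x'^*h'_\perp=0$. Recall that $x^*h=0$. Conditionally, $Q$ is a real Gaussian with
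\[
\text{mean }t\im(a\overline{a'}),\qquad\text{variance }\tfrac12(\|h\|^2|a'|^2+\|h'_\perp\|^2|a|^2).
\]
Its second moment is at least $1/4$.

By Lemma \ref{lem:tools}(e), for small $\gamma$ each of the events $|\dot P|<2\gamma$ and $|Q|<2\gamma$ has conditional probability at most $1/6$. The conditional second moment of $V$ is bounded, so the same is true of $|V|>C_1$ for large $C_1$. This proves \eqref{eq:gauss}.

\medskip\noindent\textbf{Many cells are good.}
The quantities $\dot P$ and $Q$ are fixed quadratic forms in $V$. Choose $\eta>0$, depending only on $\gamma$ and $C_1$, so that each changes by at most $\gamma/2$ when $V$ moves by at most $\eta$ from a point with $|V|\le2C_1$. Call $(l,I)$ \emph{good} if $\osc_IV\le\eta$ and, at the center of $I$,
\begin{equation}\label{eq:good}
|P|<\gamma\tau/8,\qquad|\dot P|>\gamma,\qquad|Q|>\gamma,\qquad|V|<2C_1 .
\end{equation}

Take a continuous function of $V$ with values in $[0,1]$ that vanishes outside the open set \eqref{eq:good} and equals $1$ on the compact set in \eqref{eq:gauss} with $s=\gamma\tau/16$. Apply Theorem \ref{thm:ulln} to it, with $M=Kd$ and $X=[x,iDx,h,x',iDx',h']$, for which $|X|^2\le5$. With high probability, for all admissible $x,x',h,h'$, the conditions \eqref{eq:good} hold for at least a fraction $c_0\gamma\tau/32$ of the pairs $(l,I)$.

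By \eqref{eq:sieve} and Markov's inequality, $\osc_IV>\eta$ for at most a fraction $80\tau^2/\eta^2$ of them. Fix $K$ so large that this is at most $c_0\gamma\tau/64$. This choice depends only on $\kappa$. At least a fraction $c_0\gamma\tau/64$ of the pairs is then good.

\medskip\noindent\textbf{Part (c).}
Throughout a good cell, $|Q|\ge\gamma/2$, and $\dot P$ has constant sign with $|\dot P|\ge\gamma/2$. On the first and last quarters of the cell, $P$ therefore has opposite signs and $|P|\ge\gamma\tau/8$. Choose $\epsilon_0$ so that $\epsilon\le\epsilon_0$ implies $\nu<\gamma\tau/8$ and $2\pi d/N<\tau/2$. Then both quarters contain a pixel, and these two pixels have different bits. So every good pair contributes a point to $\cZ$, at which $|Q|\ge\gamma/2$. This gives (c) with $c_1=c_0\gamma^2\tau/128$.\qed

\subsection{Proof of Proposition \ref{prop:conv}}

Take $K,c_1$ from Proposition \ref{prop:cross}, and put $\rho_0=c_1/160$ and $\epsilon=d/N+\nu$. We use Proposition \ref{prop:init} with $\delta$ small in terms of $c_1$. Since $z_0^*z_t=1$, the output is always a unit vector. We may therefore assume that $\epsilon$ is below any given constant, because otherwise the claim holds by enlarging $C$.

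Choose the phase as in \eqref{eq:close}, and set
\[
p_*=\Big(\frac{x}{z_0^*x},\ \frac{x'}{\re z_0'^*x'}\Big)\in p_0+H .
\]
Then $\|p_*-(x,x')\|\le C\delta$, $\|p_0-p_*\|\le C\sqrt\delta\le\rho_0$, and $\|B(p_*)\|_\cZ\le C\epsilon$.

For $p=(z,z')$ and $q=(h,h')$, write $B'(p)q=B(h,z')+B(z,h')$. Then $B(p+q)=B(p)+B'(p)q+B(q)$. By Proposition \ref{prop:cross}(a),
\[
\|B'(p)q\|_\cZ\le40\|p\|\|q\|,\qquad\|B(q)\|_\cZ\le20\|q\|^2 .
\]
Every $q\in H$ is within $\sqrt{12\delta}\,\|q\|$ of the subspace in Proposition \ref{prop:cross}(c). Hence, for small $\delta$,
\[
\|B'(p_*)q\|_\cZ\ge(c_1-C\sqrt\delta)\|q\|\ge\tfrac12c_1\|q\|,\qquad q\in H .
\]

Let $q_t=p_t-p_*\in H$, and suppose $\|q_t\|\le\rho_0$. Then $\|p_t\|\le2$, so $\|\zeta_t\|\le80$. Using $B'(p_t)q_t=B(p_t)-B(p_*)+B(q_t)$, we get
\begin{align*}
\zeta_t\cdot q_t&\ge\|B(p_t)\|_\cZ-\|B(p_*)\|_\cZ-\|B(q_t)\|_\cZ\\
&\ge\|B'(p_*)q_t\|_\cZ-2\|B(p_*)\|_\cZ-2\|B(q_t)\|_\cZ\ \ge\ \tfrac14c_1\|q_t\|-C\epsilon .
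\end{align*}
Put $c_2=c_1/8$. There is thus $\epsilon_1=C\epsilon$ such that $\zeta_t\cdot q_t\ge c_2\|q_t\|$ whenever $\epsilon_1\le\|q_t\|\le\rho_0$. We may assume $2\epsilon_1\le\rho_0$. Set
\[
\lambda^2=1-\frac{c_2^2}{4\cdot80^2},\qquad\rho_t=\rho_0\lambda^t,\qquad\eta_t=\eta_0\lambda^t=\frac{c_2\rho_t}{2\cdot80^2},\qquad r_t=\max(\rho_t,2\epsilon_1).
\]

We show by induction that $\|q_t\|\le r_t$. Each step has length at most $80\eta_t\le r_t/4$. If $\|q_t\|\le r_t/2$, then $\|q_{t+1}\|\le3r_t/4\le r_{t+1}$. Otherwise $\|q_t\|\ge\epsilon_1$ and $2\|q_t\|\ge\rho_t$, so
\[
\|q_{t+1}\|^2\le r_t^2-\eta_tc_2\rho_t+80^2\eta_t^2=r_t^2-(1-\lambda^2)\rho_t^2\le r_{t+1}^2 .
\]
Finally, the first component of $p_*$ is a positive multiple of $x$ with norm at least $1$. Hence $\dist(z_t/\|z_t\|,x)\le2r_t$.\qed

\subsection{Technical Tools}

\begin{lemma}\label{lem:tools}
Let $G$ be a standard real or complex Gaussian vector, and let $F$ be a real-valued function.
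\begin{enumerate}
\item[(a)] If $F$ is $1$-Lipschitz, then $\PP(F(G)>\EE F(G)+s)\le e^{-s^2/2}$ for $s>0$.
\item[(b)] If $F$ is locally Lipschitz, $F(G)$ is integrable and $p\ge2$, then
\[
(\EE|F(G)-\EE F(G)|^p)^{1/p}\le C\sqrt p\,(\EE|\nabla F(G)|^p)^{1/p}.
\]
\item[(c)] If $a,a'$ are independent $\mathcal{CN}(0,1)$ variables, then $\re(a\overline{a'})$ has density $e^{-2|s|}$.
\item[(d)] If $m\ge k$, then $m$ real polynomials of degree at most $2$ in $k$ real variables realize at most $(16em/k)^k$ sign vectors in $\{-,0,+\}^m$.
\item[(e)] A real Gaussian $Y$, possibly degenerate, with $\EE Y^2=v^2>0$ satisfies $\PP(|Y|\le s)\le Cs/v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are Gaussian concentration and the Maurey--Pisier inequality \cite{Pis86}. For (c), $2\re(a\overline{a'})=\frac12|a+a'|^2-\frac12|a-a'|^2$ is a difference of independent standard exponentials. Part (d) is Warren's bound \cite{War68}, in the form that allows zeros \cite{PR93}. For (e), we may assume $s\le v/4$. If the variance is at least $v^2/2$, the density of $Y$ is at most $C/v$ everywhere. Otherwise the mean is at distance at least $v/4$ from $[-s,s]$. A Gaussian density is at most $C/v$ that far from its mean, and a constant $Y$ misses the interval.
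\end{proof}

\end{document}
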